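# The Price of Deterministic Equivariance: Nearly Tight Mistake Bounds on Translational Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data a knowledge graph foundation model needs before it predicts links correctly on a new graph. The facts of a knowledge graph (KG) with $n$ entities and $m\le n$ relations arrive in worst-case order, and a frozen model predicts each tail from the earlier facts. We count its mistakes on *translational* KGs, those fitted exactly by translations in an abelian group, as in TransE and RotatE. For deterministically equivariant models that compute with at most $k$ indices, where $8\le k\le m$, the optimal number of mistakes is $n\sqrt{m/k}$ up to logarithmic factors. The lower bound is unconditional and allows any width, depth and weights. The upper bound comes from an explicit predictor, Roost, which also competes with every bounded-norm bilinear embedding on arbitrary KGs. Deterministic message passing of the kind used in Ultra and Trix makes $\Omega(nm)$ mistakes. Under *probabilistic* equivariance, the optimum falls to $\Theta(n)$. For translations over $\mathbb F_2$, which include all our hard instances, randomized message passing with $O(\log n)$-bit states attains this optimum with high probability.

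## 1 Introduction

A knowledge graph foundation model (KGFM) meets each new KG with frozen weights, so it must learn what the relations mean from the facts in its input. Most KGFMs keep every hidden state equivariant to renamings of entities and relations (Gao et al., 2023; Galkin et al., 2024; Zhang et al., 2024). Kim et al. (2025) argue that this is too rigid. Their model Flock is equivariant only in distribution, and it solves a benchmark, Petals, on which earlier KGFMs fail.

**Problem statement.** Petals does not settle whether randomness is needed. A deterministic model that compares the relations on adjacent edges can already separate the two branches of a petal. Universality theorems do not settle it either, because they say nothing about the amount of context required. We therefore ask: *how many facts does deterministic equivariance cost, and how much of this cost can a more expressive deterministic model recover?*

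**Approach.** We let a KG grow one fact at a time and count the Hits@1 errors of a frozen model. We measure expressivity by *order*, the number of entity and relation indices that a computation uses at once. For lower bounds, we give each entity and relation an opposite twin, such as *agrees* and *opposes*. The graph as a whole determines most answers, but computations of low order cannot tell an answer from its twin. For upper bounds, we design a convex program whose solution has low order.

**Key findings and contributions.** On translational KGs with worst-case arrival order, the optimal mistake bounds are as follows.

| Model class | Mistakes |
|---|---|
| Deterministic unary message passing | $\Theta(nm)$ |
| Deterministic, order $k$ with $8\le k\le m$ | $\widetilde\Theta(n\sqrt{m/k})$ |
| Probabilistically equivariant | $\Theta(n)$ |

- We determine the trade-off between order and data up to a factor $O(\log^{3/2}n)$ (Theorem 4.1). A deterministic model needs order $\Omega(m/\log n)$ to make $O(n)$ mistakes.
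- Without any assumption on the KG, Roost competes with the best bounded-norm bilinear embedding chosen in hindsight (Theorem 4.2).
- Random symmetry breaking removes the factor depending on $m$, in polynomial time (Theorem 4.3).
- Flock with walk length $\ell\le(m-4)/2$ makes $\Omega(n\sqrt{m/(\ell\log n)})$ mistakes when its walk averages are replaced by expectations (Corollary 5.3). This addresses, in that limit, the question of Kim et al. about restricted walk lengths.

Appendix A contains the complete proofs.

## 2 Related work

**Expressivity of KGFMs.** Huang et al. (2025) compare KGFMs by the motifs they use. Flock and Wander (Tichelman et al., 2026) are universal on connected graphs of bounded size, following the use of random features by Abboud et al. (2021). Nerem et al. (2026) show limits of random features across graph sizes. These works study which functions can be represented. We study how many facts are needed to use them. Our notion of order is the tensor language of Geerts and Reutter (2022).

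**Tensor prediction.** The closest upper bounds are those of Barak and Moitra (2016), where the rate $n\sqrt m$ appears for uniformly sampled entries, and of Foster and Risteski (2019). Trade-offs of the same shape in the level of a relaxation are known for refuting parity constraints (Raghavendra et al., 2017; Guruswami et al., 2022). Roost borrows their use of Cauchy–Schwarz and of high moments. It combines these with the entropic method for online matrix prediction of Hazan et al. (2012), see also Christiano (2014), and with a learned kernel as in Argyriou et al. (2008). Flattening a KG to a matrix gives only $\widetilde O(nm)$. Solutions of semidefinite programs were related to counting logic by Dawar and Wang (2017).

**Symmetry and linear equations.** Our hard graphs use the parity gadget of Cai et al. (1992) and a bounded-derivation argument in the style of Grigoriev (2001) and Schoenebeck (2008). O'Donnell et al. (2014) combined these ideas for graph isomorphism. Our instances must also have an exact translational embedding, so the underlying triples cannot be independent. Our randomized models adapt the finite-field Lanczos method (Eberly and Kaltofen, 1997) and lattice closure (Helmbold et al., 1992).

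## 3 Preliminary

**Knowledge graphs.** A KG is $G=(V,E,R)$ with facts $E\subseteq V\times R\times V$. We fix $V$ and $R$, write $U=V\sqcup R$, $n=|V|$ and $m=|R|$, and assume $4\le m\le n$. An element may occur in no fact.

A KG is *translational* if there are an abelian group $\mathbb A$ and a map $g:U\to\mathbb A$, injective on $V$, such that $g_h+g_r=g_t$ for every fact $(h,r,t)$. It is *binary* if we can take $\mathbb A=\mathbb F_2^d$. A translational KG has at most one tail per query, hence at most $nm$ facts. Predictors know neither $\mathbb A$ nor $g$.

**Streams.** A stream is a sequence of distinct facts $e_i=(h_i,r_i,t_i)$, $1\le i\le T$. Let $G_i$ contain the first $i$ of them. At step $i$, a predictor receives only $G_{i-1}$ and $(h_i,r_i,?)$, and scores all entities. It makes a *mistake* unless $t_i$ alone has the highest score. A stream is translational if $G_T$ is.

**Order.** Let $\mathcal T_k$ be the smallest set of real functions $\varphi(G,a)$, with $a\in U^k$, that contains the indicators of $a_i=a_j$, $a_i\in V$ and $(a_i,a_j,a_l)\in E$, and is closed under

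- pointwise maps $F(\varphi_1,\dots,\varphi_p)$, for arbitrary $F:\mathbb R^p\to\mathbb R$;
- sums $\sum_{u\in U}\varphi(G,a[i\leftarrow u])$.

A $G$-dependent tensor with at most $k$ indices has *order $k$* if it belongs to $\mathcal T_k$, where indices in $V$ or $R$ are extended to $U$ by zeros. A predictor has order $k$ if its score tensor does. Width and depth are unrestricted and may depend on $n$ and $m$.

Permuting indices, and taking products or contractions involving at most $k$ indices, preserve order $k$. So does any function of the multiset of values along one index, since there are finitely many $G$ and hence finitely many values to count. A constant tensor with at most $k$ indices that is invariant under $\mathrm{Sym}(V)\times\mathrm{Sym}(R)$ has order $k$, as it depends only on sorts and equalities.

**Unary models.** A *unary model* keeps one state per element $u$. The initial state records the sort of $u$ and whether $u$ is the query head or relation. Each round applies a common function to:

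1. the state of $u$;
2. the multiset, over facts containing $u$, of the position of $u$ and the three states in the fact;
3. for a relation $u$, its *profile*, which lists how often each entity is its head and its tail;
4. any information shared by all elements.

The score of an entity depends on its final state and shared information. Ultra and Trix are unary, since their relation graphs are built from profiles.

**Probabilistic equivariance.** Following Kim et al. (2025), a randomized model is *probabilistically equivariant* if renaming its input renames the distribution of its output. This holds if an otherwise equivariant computation receives i.i.d. features on elements and facts, or uniformly random numberings of $V$ and $R$.

**Scores and losses.** A score $f\in\mathbb R^{V\times R\times V}$ is *$\Lambda$-bounded* if
$$f(h,r,t)=\mathbb E[x_hz_ry_t]$$
for jointly distributed signs $x_h,z_r$ and reals $y_t$ with $\mathbb Ey_t^2\le\Lambda^2$. Every bilinear score $u_h^\top W_rv_t$ with $\|u_h\|,\|v_t\|\le1$ and $\|W_r\|_F\le\Lambda$ is $3\Lambda$-bounded, in any dimension (Lemma A.1).

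A loss $L_e(f)=L(f(h,r,\cdot),t)$ is *admissible* if it is nonnegative, convex, $C^1$, invariant under renaming entities, and satisfies $\|\nabla L_e\|_1^2\le4L_e$. Softmax cross-entropy is admissible: if the true tail has probability $p$, then $\|\nabla L_e\|_1=2(1-p)$.

## 4 Methodology

### 4.1 Roost

Roost fits a score to the observed facts, together with a kernel on queries that all candidate tails share. Fix an admissible loss, an integer $1\le\kappa\le m$, and parameters $\Lambda>0$ and $0<\eta<1$. Put
$$c=\sqrt{m/\kappa},\qquad \nu=n/\kappa,\qquad\text{so that }1\le c\le c^2\le\nu.$$

**Moment matrix.** For $x\in\{\pm1\}^V$ and $z\in\{\pm1\}^R$, let $\hat x=x/\sqrt n$, $\hat z=z/\sqrt m$ and
$$\psi=\hat x^{\otimes\kappa}\otimes\hat z^{\otimes\kappa}.$$
Let $\mathcal A$ be the affine hull of the matrices $\psi\psi^\top$, and let $\mathcal P=\{\rho\in\mathcal A:\rho\succeq0\}$. Each $\rho\in\mathcal A$ has trace one and equals $\tilde{\mathbb E}\psi\psi^\top$, where $\tilde{\mathbb E}$ averages with signed weights summing to one.

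**Kernel.** Define a symmetric operator $K=K_\rho$ on matrices $A\in\mathbb R^{V\times R}$ by
$$\langle A,KA\rangle=\tilde{\mathbb E}\big[(x^\top Az)^2+c\|Az\|^2+c\|A^\top x\|^2\big]+c\|A\|_F^2.\tag{1}$$
Each of the squares $(x^\top Az)^2$, $(Az)_h^2$ and $(A^\top x)_r^2$ equals $\psi^\top B\psi$ for some $B\succeq0$. Thus $K$ is an affine function of $\rho$. For $\rho\in\mathcal P$, each square has nonnegative $\tilde{\mathbb E}$, and $K\succeq cI$. The diagonal entries of $K$ equal $1+3c\le4c$.

**Regularizer.** Write $f_t=f(\cdot,\cdot,t)$ and
$$s_t=\frac{\langle f_t,K^{-1}f_t\rangle}{2\Lambda^2},\qquad S(\rho)=\operatorname{tr}\rho\ln\rho+\kappa\ln(nm)\in[0,\kappa\ln(nm)].$$
On the domain $\mathcal D=\{(f,\rho):\rho\in\mathcal P,\ s_t<1\text{ for all }t\}$, set
$$\Psi(f,\rho)=-c\sum_{t\in V}\ln(1-s_t)+25\nu c\,S(\rho).$$

**Prediction.** Given $G$, Roost returns the score $f_G$ in the minimizer of
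$$J_G(f,\rho)=\sum_{e\in E}L_e(f)+\frac{16\Lambda^2}{\eta}\Psi(f,\rho).\tag{2}$$

### 4.2 Theoretical analysis

**Order and data.** Let $M_k(n,m)$ be the smallest worst-case number of mistakes that an order-$k$ predictor makes on translational streams.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ such that, for $8\le k\le m\le n$,*
$$c_0\,n\sqrt{\frac{m}{k\log n}}\ \le\ M_k(n,m)\ \le\ C_0\,n\sqrt{\frac mk}\,\log n.$$

The lower bound comes from the graphs of §5. The upper bound follows from a guarantee on arbitrary KGs.

**Theorem 4.2.** *Roost is well defined and has order $8\kappa$. For every stream and every $\Lambda$-bounded score $f^*$,*
$$(1-\eta)\sum_{i=1}^TL_{e_i}(f_{G_{i-1}})\le\sum_{i=1}^TL_{e_i}(f^*)+\frac{816\Lambda^2}{\eta}\,n\sqrt{\frac m\kappa}\,\ln n.$$

*Proof sketch.* The function $\Psi$ is strongly convex in the maximum norm of $f$, so one fact changes every score only slightly. The extra terms in (1) make this true for any degree distribution. A $\Lambda$-bounded score needs only $\Psi=O(cn\log n)$. Finally, the gradient of (2) preserves order $8\kappa$, which forces the minimizer to have that order.

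**Randomization.**

**Theorem 4.3.**

1. *There is a unary model with i.i.d. features on elements and facts, $O(\log n)$-bit states and $O(n)$ rounds that makes at most $n+m$ mistakes on each binary translational stream, with probability at least $1-1/n$. It runs in polynomial time.*
2. *With random numberings as extra inputs, a polynomial-time predictor of order $3$ makes at most $2(n+m)$ mistakes on every translational stream.*
3. *Every predictor makes $\Omega(n)$ expected mistakes on some binary translational stream.*

*Proof sketch.* The first model samples a random one-dimensional TransE embedding over a finite field. The second tests membership in the integer lattice generated by the observed facts.

The second model computes an exactly equivariant function. The cost in Theorem 4.1 therefore comes from keeping every step of a low-order computation equivariant.

## 5 Synthetic graphs

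**Setup.** Take disjoint sets of base heads, base relations and base tails, and a set of base triples. Replace each base element $u$ by twins $(u,0)$ and $(u,1)$. Replace each base triple $(h,r,t)$ by the *block* of four facts
$$\big((h,a),(r,b),(t,a+b)\big),\qquad a,b\in\mathbb F_2.$$
Pad with unused elements to reach sizes $n$ and $m$. We call the result a Twins graph. If the base is binary translational, then so is the Twins graph: append the twin bit to each embedding, and give unused entities fresh vectors.

A Twins graph *defeats* a predictor if the following always holds. Whenever the input is a union of blocks and the query comes from another block, the true tail and its twin receive equal scores.

**Results.**

**Proposition 5.1.** *For $3\le k\le m$, some binary translational Twins graph with $\Omega(n\sqrt{m/(k\log n)})$ blocks defeats every predictor of order $k$.*

**Proposition 5.2.** *Some binary translational Twins graph with $\lfloor n/4\rfloor\lfloor m/2\rfloor$ blocks defeats every deterministic unary model.*

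Presenting the blocks one after another forces one mistake per block. Random tie-breaking saves at most half of these in expectation. As static benchmarks, the graphs hold expected Hits@1 to at most $1/2$ on every split along blocks.

Define *mean-field Flock* by replacing the numerator and denominator of each consensus average in Flock by their expectations. Walks at isolated nodes stay in place, and unreachable elements receive zero updates.

**Corollary 5.3.** *Mean-field Flock with walk length $\ell\ge1$ has order $2\ell+4$, for any sequence processors and any number of update steps. If $2\ell+4\le m$, it makes $\Omega(n\sqrt{m/(\ell\log n)})$ mistakes on some binary translational stream.*

## 6 Conclusions

On translational KGs with worst-case arrival order, deterministic equivariance of order $k$ costs a factor of about $\sqrt{m/k}$ in mistakes, and probabilistic equivariance removes it.

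Our lower bounds keep the four facts of a block together. We make no claim that they hold when individual facts arrive in uniformly random order. Roost is a theoretical construction with a moment matrix of side $(nm)^\kappa$. Theorem 4.3 concerns the models constructed here, and whether a trained Flock approaches its bound remains open.

## References

- Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.
- Argyriou, Evgeniou, Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.
- Barak, Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Christiano. Online local learning via semidefinite programming. STOC 2014.
- Dawar, Wang. Definability of semidefinite programming and Lasserre lower bounds for CSPs. LICS 2017.
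- Eberly, Kaltofen. On randomized Lanczos algorithms. ISSAC 1997.
- Foster, Risteski. Sum-of-squares meets square loss. COLT 2019.
- Galkin et al. Towards foundation models for knowledge graph reasoning. ICLR 2024.
- Gao et al. Double equivariance for inductive link prediction for both new nodes and new relation types. 2023.
- Geerts, Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.
- Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 2001.
- Guruswami, Kothari, Manohar. Algorithms and certificates for Boolean CSP refutation. STOC 2022.
- Hazan, Kale, Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
- Helmbold, Sloan, Warmuth. Learning integer lattices. *SIAM J. Comput.*, 1992.
- Huang et al. How expressive are knowledge graph foundation models? ICML 2025.
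- Kim, Huang, Olejniczak, Min, Bronstein, Hong, Ceylan. Flock. arXiv:2510.01510, 2025.
- Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- Nerem et al. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- O'Donnell, Wright, Wu, Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA 2014.
- Raghavendra, Rao, Schramm. Strongly refuting random CSPs below the spectral threshold. STOC 2017.
- Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.
- Tichelman, Huang, Kim, Ceylan. To learn is to wander. arXiv:2610.06694, 2026.
- Zhang et al. TRIX: A more expressive model for zero-shot domain transfer in knowledge graphs. LoG 2024.

## A Proofs

We write $\mathbf 1_u$ for the standard basis vector of an element $u$.

### A.1 Upper bounds

**Lemma A.1.** *(a) A score $u_h^\top W_rv_t$ with $\|u_h\|,\|v_t\|\le1$ and $\|W_r\|_F\le\Lambda$ is $3\Lambda$-bounded. (b) For any map $g$ into an abelian group, the indicator of $g_h+g_r=g_t$ is $4$-bounded.*

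*Proof.* (a) We use Grothendieck's inequality, whose real constant is below $2$ (Krivine, 1979), in the following form. For finitely many vectors $a_i,b_j$ of norm at most one, there are random signs with $\langle a_i,b_j\rangle=2\mathbb E[\varepsilon_i\delta_j]$.

Apply this to the $u_h$ and the normalized columns of all $W_r$, obtaining signs $x_h$ and $\delta_{rj}$. Let $w_r$ have coordinates $\delta_{rj}\|W_r\mathbf 1_j\|/\Lambda$. Then $\|w_r\|\le1$ and
$$u_h^\top W_rv_t=2\Lambda\,\mathbb E[x_h\langle w_r,v_t\rangle].$$
Draw an independent standard Gaussian vector $\xi$, and signs $z_r$ with conditional mean $\|w_r\|\operatorname{sign}\langle w_r,\xi\rangle$. Then $\mathbb E[z_r\xi\mid x,w]=\sqrt{2/\pi}\,w_r$. So $y_t=\sqrt{2\pi}\Lambda\langle\xi,v_t\rangle$ gives the representation, with $\mathbb Ey_t^2\le2\pi\Lambda^2$.

(b) We may assume that the group is finitely generated. For a Haar-random character $\chi$, the indicator equals $\mathbb E\operatorname{Re}[\chi(g_h)\chi(g_r)\overline{\chi(g_t)}]$. This real part is a signed sum of four products of three numbers in $[-1,1]$, depending on $h$, $r$ and $t$ respectively. Pick one of the four products uniformly. Round its first two factors independently to signs with the same means. Multiply its third factor by $4$ and by the sign of the term. ∎

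Let $\mathcal H$ be the span of the vectors $\psi$. Let $\mathcal P^\circ$ consist of the $\rho\in\mathcal P$ that are positive definite on $\mathcal H$. This set is open in $\mathcal A$ and contains the uniform average $\rho_0$ of the matrices $\psi\psi^\top$. Below, dots denote derivatives along a line through a point with $\rho\in\mathcal P^\circ$.

**Lemma A.2.** *For all $A\in\mathbb R^{V\times R}$ and all $h,r$,*
$$(\dot KA)_{hr}^2\le25\nu c\,\langle A,KA\rangle\,\ddot S.$$

*Proof.* In an eigenbasis of $\rho$ on $\mathcal H$,
$$\ddot S=\sum_{i,j}\dot\rho_{ij}^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}\ge\sum_{i,j}\frac{2\dot\rho_{ij}^2}{\lambda_i+\lambda_j},$$
where the first quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$. By Cauchy–Schwarz, every matrix $B$ satisfies
$$(\operatorname{tr}B\dot\rho)^2\le\tfrac12\operatorname{tr}\big(\rho(B^\top B+BB^\top)\big)\ddot S=\tfrac12\tilde{\mathbb E}\big[\|B\psi\|^2+\|B^\top\psi\|^2\big]\ddot S.\tag{3}$$
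By (1),
$$(KA)_{hr}=\tilde{\mathbb E}[x_hz_r\,x^\top Az]+\tilde{\mathbb E}[c\,z_r(Az)_h]+\tilde{\mathbb E}[c\,x_h(A^\top x)_r]+cA_{hr}.$$
We write each of the three polynomials as $\psi^\top B\psi$ and apply (3). Put $Q=\langle A,KA\rangle$. Then $\tilde{\mathbb E}(x^\top Az)^2\le Q$, while $\tilde{\mathbb E}\|Az\|^2$, $\tilde{\mathbb E}\|A^\top x\|^2$ and $\|A\|_F^2$ are at most $Q/c$.

For $\alpha\in\mathbb R^V$, let $[\alpha]$ be the average of the $\kappa$ tensors obtained from $\hat x^{\otimes\kappa}$ by replacing one factor with $\alpha$. With $\omega=1-1/\kappa$,
$$\|[\alpha]\|^2=\|\alpha\|^2/\kappa+\omega\langle\alpha,\hat x\rangle^2.$$
We use the same notation on $\mathbb R^R$, with $\hat z$.

*First polynomial.* Define an operator on $\mathbb R^V\otimes\mathbb R^R$ by $x'\otimes z'\mapsto nm\,z'_r\,\mathbf 1_h\otimes A^\top x'$. Let $B_1$ be its average over the $\kappa^2$ choices of an entity factor and a relation factor. Then $\psi^\top B_1\psi=x_hz_r\,x^\top Az$, and
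$$B_1\psi=[\sqrt n\,z_r\mathbf 1_h]\otimes[\sqrt m\,A^\top x],\qquad B_1^\top\psi=[\sqrt n\,Az]\otimes[\sqrt m\,x_h\mathbf 1_r].$$
Consequently,
$$\tilde{\mathbb E}\|B_1\psi\|^2=(\nu+\omega)\,\tilde{\mathbb E}\big[c^2\|A^\top x\|^2+\omega(x^\top Az)^2\big]\le4\nu cQ,$$
$$\tilde{\mathbb E}\|B_1^\top\psi\|^2=(c^2+\omega)\,\tilde{\mathbb E}\big[\nu\|Az\|^2+\omega(x^\top Az)^2\big]\le4\nu cQ.$$

*Second polynomial.* Let $a=A^\top\mathbf 1_h$, and let $B_2$ be the average of $cm\,\mathbf 1_ra^\top$ over the relation factors. Then $\psi^\top B_2\psi=c\,z_r(Az)_h$, and
$$\|B_2\psi\|^2=c^2\Big(\frac m\kappa+\omega\Big)(Az)_h^2,\qquad\|B_2^\top\psi\|^2=c^2\Big(\frac m\kappa\|a\|^2+\omega(Az)_h^2\Big).$$
Both have $\tilde{\mathbb E}$ at most $2\nu cQ$.

*Third polynomial.* The same computation on the entity factors replaces $m/\kappa$ by $\nu$ and gives the same bound.

Altogether, $|(\dot KA)_{hr}|\le(2+2\sqrt2)(\nu cQ\ddot S)^{1/2}$, and $2+2\sqrt2<5$. ∎

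**Lemma A.3.** *The domain $\mathcal D$ is convex, and $\ddot\Psi\ge\|\dot f\|_\infty^2/(8\Lambda^2)$ wherever $\rho\in\mathcal P^\circ$. Each $J_G$ has a unique minimizer, at which $\rho\in\mathcal P^\circ$.*

*Proof.* Fix $t$, and put $A=K^{-1}f_t$ and $Y=\dot f_t-\dot KA$. Differentiating twice gives
$$\ddot s_t=\langle Y,K^{-1}Y\rangle/\Lambda^2\ge0.$$
So $s_t$ is convex, and hence so is $\mathcal D$. Cauchy–Schwarz and the bound on the diagonal of $K$ give $Y_{hr}^2\le4c\Lambda^2\ddot s_t$. On $\mathcal D$ we have $\langle A,KA\rangle\le2\Lambda^2$, so Lemma A.2 yields
$$\dot f(h,r,t)^2\le2Y_{hr}^2+2(\dot KA)_{hr}^2\le8\Lambda^2c\,\ddot s_t+4\Lambda^2\cdot25\nu c\,\ddot S\le8\Lambda^2\ddot\Psi.$$
The last step uses that the second derivative of $-\ln(1-s_t)$ is at least $\ddot s_t$.

The set $\mathcal D$ is bounded, and $J_G$ is continuous on it and diverges as any $s_t\to1$. Thus a minimizer exists. If $\rho\notin\mathcal P^\circ$, moving towards $(0,\rho_0)$ gives $S$ slope $-\infty$, while all other terms have finite slope. So every minimizer has $\rho\in\mathcal P^\circ$. There $\ddot\Psi>0$ in every nonzero direction, since $\ddot S>0$ when $\dot\rho\ne0$. This gives uniqueness. ∎

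**Lemma A.4.** *The score $f_G$ has order $8\kappa$.*

*Proof.* Consider families $(f^G,\rho^G)_G$, indexed by all KGs on $(V,R)$, with $\rho^G\in\mathcal A$ and with both tensors of order $8\kappa$. They form a finite-dimensional affine space $\mathcal S$, which contains the constant family $(0,\rho_0)$. Minimize $\sum_GJ_G(f^G,\rho^G)$ over the families in $\mathcal S$ with values in $\mathcal D$. As in Lemma A.3, a minimizer exists and has every $\rho^G\in\mathcal P^\circ$.

Let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal A$. We claim that the family of gradients $(\nabla_fJ_G,\Pi\nabla_\rho J_G)$ at this minimizer has order $8\kappa$.

- The projection $\Pi$, the projection $P$ onto $\mathcal H$, and the affine map $\rho\mapsto K_\rho$ are given by constant invariant tensors with at most $8\kappa$ indices.
- A product of two moment-sized matrices uses $6\kappa$ indices, and a product of two kernels uses $6$.
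- Only finitely many eigenvalues occur across all $G$. By interpolation, $K^{-1}$ and $\ln(\rho+I-P)$ are fixed polynomials in $K$ and $\rho+I-P$. The gradient of $\Psi$ is obtained from these tensors by contractions and pointwise maps.
- By symmetry, $\partial_{t'}L(y,t)$ depends only on $y_t$, on $y_{t'}$, on whether $t=t'$, and on the multiset of entries of $y$. So the gradient of the loss has order $8$.

The gradient family therefore lies in the direction space of $\mathcal S$. By optimality it is also orthogonal to that space, so it vanishes. Each $(f^G,\rho^G)$ is then the unique minimizer of $J_G$. ∎

**Proof of Theorem 4.2.** By Lemmas A.3 and A.4, only the inequality remains. Write $f^{(i)}=f_{G_i}$ and $J_i^*=\min J_{G_i}$. Lemma A.3 gives, on $\mathcal D$,
$$J_{G_{i-1}}(f,\rho)\ge J^*_{i-1}+\|f-f^{(i-1)}\|_\infty^2/\eta.$$
Add $L_{e_i}(f)$, bound it below by its tangent at $f^{(i-1)}$, and minimize. This gives
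$$J_i^*\ge J_{i-1}^*+L_{e_i}(f^{(i-1)})-\frac\eta4\|\nabla L_{e_i}(f^{(i-1)})\|_1^2\ge J^*_{i-1}+(1-\eta)L_{e_i}(f^{(i-1)}).$$
Since $J_0^*\ge0$, the left side of the theorem is at most $J_T^*$.

Now let $f^*(h,r,t)=\mathbb E[x_hz_ry_t]$, and take $\rho^*=\mathbb E\psi\psi^\top$ under the same distribution. For every $A$,
$$\langle A,f_t^*\rangle^2\le\Lambda^2\,\mathbb E(x^\top Az)^2\le\Lambda^2\langle A,K_{\rho^*}A\rangle.$$
Choosing $A=K_{\rho^*}^{-1}f_t^*$ shows that $s_t\le1/2$. Hence
$$\Psi(f^*,\rho^*)\le cn\ln2+25\nu c\kappa\ln(nm)\le51cn\ln n.$$
The bound $J_T^*\le J_{G_T}(f^*,\rho^*)$ completes the proof. ∎

**Proof of the upper bound in Theorem 4.1.** Let $p=\log_2n\ge2$. For a fact $e=(h,r,t)$, define
$$y_{t'}=\max\{0,\,1+f(h,r,t')-f(h,r,t)\}\quad(t'\ne t),\qquad L_e(f)=\|y\|_p^2/16.$$
This loss is convex, $C^1$ and symmetric. The gradient of the $p$-norm has $1$-norm at most $n^{1/p}=2$. Thus $\|\nabla L_e\|_1\le\|y\|_p/2=2\sqrt{L_e}$, and the loss is admissible.

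Every mistake costs at least $1/16$. On a translational stream, the indicator in Lemma A.1(b) has zero loss. Apply Theorem 4.2 with $\Lambda=4$, $\eta=1/2$ and $\kappa=\lfloor k/8\rfloor\ge k/16$. ∎

### A.2 Lower bounds

For a base triple $e=(h,r,t)$, let $b_e=\mathbf 1_h+\mathbf 1_r+\mathbf 1_t$ over $\mathbb F_2$. For a set $F$ of base triples, let $\partial F=\sum_{e\in F}b_e$. Call $F$ *independent* if its vectors $b_e$ are linearly independent. Every $F$ has an independent subset with the same boundary.

**Lemma A.5.** *Let $3\le k\le m$, $n_0=\lfloor n/4\rfloor$, $m_0=\lfloor m/4\rfloor$ and $s=\lceil k\log_2n\rceil$. On $n_0$ heads, $m_0$ relations and $n_0$ tails, there is a binary translational set $H$ of at least $n_0\sqrt{m_0/s}/128$ triples such that:*

1. *no independent $F\subseteq H$ with $s<|F|\le2s$ has $|\operatorname{supp}\partial F|\le k$;*
2. *no $e\in H$ has $b_e=\partial F$ for a set $F\subseteq H\setminus\{e\}$ with $|F|\le s$.*

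*Proof.* Choose $\mathbb A=\mathbb F_2^d$ with $32n_0\le|\mathbb A|<64n_0$. Give all base elements independent uniform vectors $g_u\in\mathbb A$. Put
$$q=\frac1{64n_0\sqrt{m_0s}},\qquad p=q|\mathbb A|<1.$$
Form $H_0$ by keeping each triple with $g_h+g_r=g_t$ independently with probability $p$. An independent set $F$ lies in $H_0$ with probability exactly $q^{|F|}$.

*Counting sets with a given boundary.* Let $Z=\varepsilon_1+\dots+\varepsilon_N$ be a sum of independent uniform signs. The number of words in $[N]^j$ whose symbols of odd multiplicity form a given set $O$ is $\mathbb E[Z^j\prod_{i\in O}\varepsilon_i]$. By Khintchine's inequality, this is at most $(jN)^{j/2}$.

If $|O|=1$, the count equals $\mathbb EZ^{j+1}/N$. This vanishes for even $j$. For odd $j$, it is at most $j!!\,N^{(j-1)/2}\le(jN)^{j/2}/\sqrt N$.

Apply these bounds to the three coordinates of an ordered list of $j$ triples, and divide by $j!\ge(j/\mathrm e)^j$. For any fixed vector $v$ and $1\le j\le2s$, we get
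$$\mathbb E\,\#\{F\subseteq H_0\text{ independent}:|F|=j,\ \partial F=v\}\le\big(\mathrm e\,qn_0\sqrt{m_0j}\big)^j\le16^{-j}.\tag{4}$$
For $v=b_e$, the bound improves by the factor $1/(n_0\sqrt{m_0})$, and only odd $j$ contribute.

*Property 1.* At most $n^k$ vectors have support of size at most $k$. By (4), property 1 fails for $H_0$ with probability at most $n^k16^{-s}\le n^{-9}$.

*Deleting triples.* Delete $e\in H_0$ if $b_e$ is the boundary of at most $s$ other triples of $H_0$. These may be taken independent, and there are then at least three of them. The coin for $e$ is independent of their presence. So $e$ is present and deleted for this reason with probability at most
$$\frac p{n_0}\sum_{j\ge3}16^{-j}\le\frac q{32}.$$
Also delete $e$ if its head or tail shares its vector with another base entity. Given $e\in H_0$, the entity vectors are still independent and uniform, because $g_r$ is uniform. This event therefore has conditional probability at most $4n_0/|\mathbb A|\le1/8$.

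The remaining set $H$ has property 2. It is binary translational once unused entities receive fresh vectors. Put $\mu=qn_0^2m_0=n_0\sqrt{m_0/s}/64$. Then $\mathbb E|H|\ge3\mu/4$. Outcomes that violate property 1 contribute at most $n^3n^{-9}$ to this expectation. That is at most $\mu/4$, since $s\le n^2$ gives $\mu\ge1/(64n)$. Some outcome with property 1 therefore has $|H|\ge\mu/2$. ∎

**Proof of Proposition 5.1 and of the lower bound in Theorem 4.1.** Take the Twins graph of $H$. Let $G$ be the union of the blocks of a subset $H'\subseteq H$. For a set $B$ of at most $k$ base elements, define
$$\mathcal W_B=\{\partial F:\ F\subseteq H',\ |F|\le s,\ \operatorname{supp}\partial F\subseteq B\}.$$
This is a linear space. Indeed, a sum of two members is the boundary of an independent set of at most $2s$ triples, and by property 1 that set has at most $s$ triples.

Call $\sigma\in\mathbb F_2^B$ *consistent* if it is orthogonal to $\mathcal W_B$. Restrictions of consistent vectors are consistent. Conversely, let $B'\subseteq B$ and let $\sigma$ be consistent on $B'$. Since $\mathcal W_{B'}=\mathcal W_B\cap\mathbb F_2^{B'}$, the functional $\sigma$ extends to $\mathbb F_2^{B'}+\mathcal W_B$ by zero on $\mathcal W_B$, and then to $\mathbb F_2^B$. So $\sigma$ has a consistent extension to $B$.

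Let $\sigma$ act by $(u,b)\mapsto(u,b+\sigma_u)$, fixing padding elements. We claim that
$$\varphi(G,a)=\varphi(G,\sigma a)\tag{5}$$
for all $\varphi\in\mathcal T_k$, all $a\in U^k$, and all $\sigma$ consistent on the set of base elements of $a$. We use induction on the construction of $\varphi$.

Equalities and sorts are preserved. If three coordinates lie over a triple $e\in H'$, then $\sigma\perp b_e$, so membership in the block of $e$ is preserved. This proves (5) for the indicators. Pointwise maps clearly preserve (5).

Consider a sum over coordinate $i$. Restrict $\sigma$ to the set $B'$ of base elements of the other coordinates. For each base element $u$, choose a consistent extension $\sigma^{(u)}$ to $B'\cup\{u\}$. The map $(u,b)\mapsto(u,b+\sigma^{(u)}_u)$ is a permutation of $U$. By induction, it matches the terms of the sum at $a$ with equal terms of the sum at $\sigma a$. This proves (5).

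Now let $e=(h,r,t)\in H\setminus H'$. Every boundary has supports of equal parity among heads, relations and tails. So the only possible nonzero member of $\mathcal W_{\{h,r,t\}}$ is $b_e$, which property 2 excludes. Flipping $t$ alone is therefore consistent. Pad the query triple to length $k$ by repeating its head. Then (5) shows that the two twins of $t$ have equal scores. ∎

**Proof of Proposition 5.2.** Use the base triples $(h_i,r_j,t_i)$ for all $i\le\lfloor n/4\rfloor$ and $j\le\lfloor m/2\rfloor$. They are binary translational: for distinct binary codes $\gamma_i$, take $g_{h_i}=(\gamma_i,0)$, $g_{t_i}=(\gamma_i,1)$ and $g_{r_j}=(0,1)$.

Suppose that the query comes from an absent block $(h,r,t)$. We show by induction on rounds that the twins of every base element $u\notin\{h,r\}$ have equal states. This holds initially.

Each present block contains at most one of $h$ and $r$. If it contains $u$, it therefore has another member $u'\notin\{h,r\}$. Flipping both $u$ and $u'$ matches its facts containing $(u,0)$ with those containing $(u,1)$, and preserves all states. So the two twins receive equal multisets. Twin relations also have equal profiles. This completes the induction, and $u=t$ gives the claim. ∎

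**Proof of Corollary 5.3.** We show by induction on update steps that the states, as tensors in the query $(h,r)$ and an element $u$, have order $2\ell+4$.

A walk is described by $2\ell+1$ elements and a pattern of edge directions, of which there are finitely many. Its probability is a product of factors computed from adjacency, degrees and edge counts, each of order at most $5$. Its record depends on equalities among its elements and the query, on its directions, and on the current states. Processing the record is a pointwise map.

Each expected consensus sum at $u$ is thus a sum over the walk indices of an expression with $(2\ell+1)+3$ indices. Division, the residual update and the final classifier are pointwise. Proposition 5.1 gives the mistake bound. ∎

### A.3 Probabilistic equivariance

**Proof of Theorem 4.3(1).** Let $N=n+m$, and let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge10N^6$. Let $B$ be the matrix whose rows are $b_e=\mathbf 1_h+\mathbf 1_r+\mathbf 1_t$ for the observed facts, and let $s=\operatorname{rank}B$.

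*The model.* Draw independent uniform $a_u,\theta_u\in\mathbb F$ for each element and $d_e\in\mathbb F$ for each fact. Put
$$M=D_aB^\top D_dBD_a,$$
where $D_a$ and $D_d$ are diagonal. Start from $w_0=M\theta$ and compute
$$w_{j+1}=Mw_j-\frac{w_j^\top Mw_j}{w_j^\top w_j}\,w_j-\frac{w_{j-1}^\top Mw_j}{w_{j-1}^\top w_{j-1}}\,w_{j-1},$$
omitting the last term for $j=0$. Stop when $w_j^\top w_j=0$ or $j=N$. Along the way, accumulate
$$\theta'=\theta-\sum_j\frac{\theta^\top w_j}{w_j^\top w_j}\,w_j$$
over the vectors before the stop. Set $y=D_a\theta'$. Give $t$ score one if $y_h+y_r+y_t=0$, and zero otherwise.

Multiplication by $M$ is one exchange of messages along facts, and inner products are global sums. Each element stores $O(1)$ field elements. The model is thus unary, with the stated resources.

*The iteration rarely breaks down.* For $1\le j\le s$, let $\Delta_j$ be the Gram determinant of $M\theta,\dots,M^j\theta$. It is a polynomial in $(a,d,\theta)$ of degree at most $8j^2$. We show that it is nonzero by evaluating it over the algebraic closure of $\mathbb F$.

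Choose a nonsingular $j\times j$ submatrix $B'$ of $B$, and set all variables outside its rows and columns to zero. By Cauchy–Binet, we can choose $d$ so that all leading principal minors of $C=B'^\top D_dB'$ are nonzero.

By induction on $i$, the leading $i\times i$ block of $D_aCD_a$ has distinct nonzero eigenvalues for generic $a$. Indeed, its determinant is a nonzero polynomial. So is its discriminant, because setting $a_i=0$ leaves the eigenvalues of the preceding block together with one zero.

Thus $D_aCD_a$ can be made invertible with a cyclic vector $\theta$. Then $\Delta_j$ is the square of a nonzero determinant.

By the Schwartz–Zippel lemma, all $a_u$ and $\Delta_j$ are nonzero except with probability $(N+8N^3)/|\mathbb F|$. Assume this event. Since $M$ is symmetric, the recurrence orthogonalizes $M\theta,M^2\theta,\dots$, and $\Delta_j=\prod_{i<j}w_i^\top w_i$. As $\operatorname{rank}M\le s$, the vectors $w_0,\dots,w_{s-1}$ form an orthogonal basis of $\operatorname{im}M$ with $w_i^\top w_i\ne0$, and $w_s=0$. Hence
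$$\mathbb F^U=\operatorname{im}M\oplus\ker M,\qquad\ker M=D_a^{-1}\ker B,$$
and $\theta'$ is the component of $\theta$ in $\ker M$.

*Mistakes.* A triple whose vector lies in the row span of $B$ receives score one. For any other triple, fix $a$ and $d$ with the two properties just displayed. Its test is then a nonzero linear form in $\theta$, which vanishes with probability $1/|\mathbb F|$.

A query therefore fails to test span membership correctly with probability at most $10N^3/|\mathbb F|$. There are at most $N^2$ queries, so all tests are correct with probability at least $1-1/N$.

On a binary translational stream, every triple in the span satisfies $g_h+g_r=g_t$, so no false tail lies in the span. A mistake therefore increases the rank of $B$, which happens at most $N$ times. ∎

**Proof of Theorem 4.3(2).** Give $t$ score one exactly when $\mathbf 1_h+\mathbf 1_r-\mathbf 1_t$ lies in the integer lattice generated by the corresponding vectors of the observed facts. This can be tested in polynomial time using the Hermite normal form. Only the true tail can pass, so every mistake enlarges the lattice.

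The rank increases at most $n+m$ times, and each increase multiplies the covolume by at most $\sqrt3$. Every other enlargement at least halves the covolume. The covolume starts at one and never falls below one. So there are at most $(1+\log_2\sqrt3)(n+m)\le2(n+m)$ mistakes.

Given numberings of $V$ and $R$, one sum over three indices encodes the numbered KG as an integer with $n^2m$ bits. The score is a pointwise function of this integer and the numbers of $h$, $r$ and $t$. It therefore has order $3$. ∎

**Proof of Theorem 4.3(3).** Use a single relation. At each step, take an unused head and a uniformly random other unused entity as its tail. The resulting matching is binary translational. In each of the first $\lfloor n/2\rfloor-1$ steps there are at least three equally likely tails, so any predictor errs with probability at least $2/3$. Averaging gives a fixed stream with $\Omega(n)$ expected mistakes. ∎
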